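# Paying in Noise: How Far Launch Criteria Can Replace Scoring Rules in A/B Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Product teams that are credited with the raw estimated impact of their launches can profit from sampling noise. Kessler (2026) shows that posterior-mean scoring removes this incentive, and leaves open how much launch criteria could achieve under raw scoring. We answer this question in that paper's normal model, with zero mean impact and no complexity costs, for an experience owner who does not know the team's resource constraint. Posterior-mean scoring then attains first-best value. Under raw scoring, the largest share that can be guaranteed for every noise function and resource constraint is zero for deterministic launch rules, exactly one third for menus of randomized test quotas, and exactly one half for arbitrary menus of randomized launch rules. We also solve the owner's problem as testing costs vanish. When sampling variance is proportional to test volume, the best limiting guarantee is 84.4 percent if the cost of ambition is linear, 76.5 percent if it is convex, and 52.5 percent if it is unrestricted. Quota policies that use neither a prior nor a significance threshold attain all three.

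## 1 Introduction

Teams that run A/B tests are often credited with the estimated impact of the features they launch. Since features launch when their estimates are high, some of this credit is paid for luck. Kessler (2026) shows how such "raw scoring" distorts what gets tested. Teams favor many noisy tests of modest ideas, and under a fixed launch threshold their ambition can fall to zero as tests become cheap. Scoring by a correctly calibrated posterior mean removes the distortion.

A natural alternative is to keep the score and redesign the launch criteria. Kessler's theory holds the threshold fixed and lists this possibility as a limitation. The accompanying evidence from Amazon cannot settle it, because scoring and launch criteria changed together. In a related model, Soumalias, Mudd and Zaidi (2026) prove that any fixed significance threshold can lose the entire value of testing. Neither paper determines what can be achieved by criteria that respond freely to the team's choices, or that are randomized.

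In this paper, we determine how far launch criteria can go. An owner who knew the team's resources could simply refuse to launch anything unless the team chose the efficient portfolio. We therefore let the resource constraint be private, and ask what share of first-best value the owner can guarantee. We work in Kessler's normal model with zero mean impact and no complexity costs, where posterior-mean scoring guarantees all of it.

The answer depends on the instrument. Deterministic rules guarantee nothing, even if they can condition on both volume and ambition. Menus of lotteries over rules guarantee one half, and that constant cannot be improved. Menus of lotteries over test quotas, which ignore ambition and use only the sign of each estimate, guarantee one third, and that constant is also sharp. The quota policy is a *noise allowance*: the team designs its own lottery over test volumes, subject to a limit on the credit it can expect from noise.

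We then turn to vanishing testing costs, with sampling variance growing as a power $\beta\in(0,2)$ of volume. If the scale of the cost of ambition is unknown, noise allowances achieve the best limiting guarantee among all launch policies. We compute this guarantee in the leading cases.

The upper bounds have a common source. A team with good ideas can imitate one that lives on noise, so it must receive the same credit. Under raw scoring, the owner can pay this credit only by letting the team run wasteful tests part of the time.

Our work belongs to the literature on incentives in experimentation (Bates et al., 2022). Kessler (2026) and Soumalias et al. (2026) restore incentives by changing the score. Liu et al. (2026) seek worst-case ratio guarantees, as we do, but fix the launch rule and design payments. We fix the payments and design the launch rule.

Closest in method is the literature on delegated project choice (Armstrong and Vickers, 2010). Our one-half policy adapts an idea of Guo and Shmaya (2023), who randomize between the agent's and the principal's favorite projects while holding the agent at his stand-alone payoff. Their proposals are verifiable and their criterion is regret. Here a proposal is checked only if the lottery calls for it. Menus of lotteries also appear in Bechtel and Dughmi (2020), random caps in Jia (2026), and log-uniform randomization in Bergemann and Schlag (2008). To our knowledge, the noise allowance, its optimality, and the sharp guarantees for this problem are new.

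## 2 Model

### 2.1 Environment

A product team chooses an *allocation* $(N,\sigma^2)$, consisting of a continuous number of tests and a level of ambition. Each test has a true impact $\Delta$ and an estimate $\hat\Delta$:

$$\Delta\sim N(\mu,\sigma^2),\qquad \hat\Delta\mid\Delta\sim N(\Delta,\tau^2(N)).$$

The noise function $\tau\ge0$ is continuous, strictly increasing, and known to the experience owner. The team is credited with $\hat\Delta$ for each launch, and the owner receives $\Delta-c_X$. **Except in Proposition 2(a), we set $\mu=c_X=0$.**

Only the team knows its resource constraint. We describe it by a *frontier*: a capacity $\bar N>0$ and a continuous, strictly decreasing function $x$ on $[0,\bar N]$ with $x(\bar N)=0$. The feasible set is

$$F=\{(N,\sigma^2):0\le N\le\bar N,\ 0\le\sigma^2\le x(N)\}.$$

Every frontier arises from a constraint $\gamma N+R_\sigma(\sigma^2)\le\bar R$ of the kind in Kessler's Proposition 2, with $\bar N=\bar R/\gamma$.

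A *launch rule* is a threshold $\kappa(N,\sigma^2)\in[-\infty,\infty]$, and a feature launches when $\hat\Delta>\kappa$. A *policy* is a menu of lotteries over launch rules. The owner commits to a policy, the team picks a lottery, a rule is drawn and announced, and the team picks a feasible allocation. All rules and choices are measurable.

A policy is *deterministic* if all its lotteries are degenerate. It is a *quota policy* if all its rules depend only on $N$ and take only the values $0$ and $\infty$.

### 2.2 Product Team's Problem

Let $\nu^2=\sigma^2+\tau^2(N)$, and measure payoffs in units of $1/\sqrt{2\pi}$. Under threshold $\kappa$, the team expects $gU$ and the owner expects $gV$, where

$$U=N\nu,\qquad V=\frac{N\sigma^2}{\nu},\qquad g=e^{-\kappa^2/(2\nu^2)}\in[0,1].\tag{1}$$

Both payoffs are zero at $N=0$. Letting the launch probability be an arbitrary function of $\hat\Delta$ would add only negative values of $g$, which the team avoids by not testing.

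We split the team's credit as $U=u+D$. The *noise credit* $u=N\tau(N)$ is what it would earn if every feature had zero impact. We write $\bar u=u(\bar N)$.

A *response* is a choice of lottery together with an allocation for each draw. It yields expected payoffs $\Pi_P$ to the team and $\Pi_E$ to the owner. Let $\pi$ be the supremum of $\Pi_P$ over responses.

### 2.3 Experience Owner's Problem

First-best value is $V^*=\max_FV$. Posterior-mean scoring with threshold zero attains it, since the team's payoff is then exactly $V$.

To define the owner's *share*, take the infimum or the supremum of $\Pi_E/V^*$ over responses with $\Pi_P\ge\pi-\varepsilon$, and let $\varepsilon\downarrow0$. Our guarantees hold for the infimum and our upper bounds hold for the supremum. No result therefore depends on tie-breaking or on the existence of exact best responses. A policy *guarantees* $\rho$ if its share is at least $\rho$ at every frontier.

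To study vanishing testing costs, write $x(N)=\xi(N/\bar N)$ and call $\xi$ the *shape* of the frontier. Fixing $R_\sigma$ and sending $\gamma\to0$ means fixing $\xi$ and sending $\bar N\to\infty$. The *limiting guarantee* of a policy on a class $\mathcal C$ of shapes is

$$\inf_{\xi\in\mathcal C}\ \liminf_{\bar N\to\infty}\ \text{share}.$$

## 3 Theoretical Results

We give four results, with proofs in the Appendix. We start with deterministic policies, which include every threshold function in Kessler's model.

**Proposition 1 (Deterministic rules guarantee nothing):** Let $\tau^2(N)=\theta N$, and consider the linear shapes $\xi(a)=k(1-a)$ with $k\in[1,K]$, $K>1$. No deterministic policy has a limiting guarantee above $\sqrt3/\ln K$. A single launch rule attains $(1-o(1))\sqrt3/\ln K$ as $K\to\infty$. In particular, no deterministic policy guarantees a positive share at all linear frontiers.

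A team that finds ambition cheaper can match another team's ambition and spend the savings on volume. It must therefore receive a larger fraction of its maximum noise credit. That fraction cannot exceed one, which limits the range of teams a rule can serve.

**Proposition 2 (Lotteries guarantee one half):**

(a) For every $\tau$, every $\mu$, and every $c_X\ge0$, some policy guarantees one half of first-best value.

(b) If $\mu=c_X=0$ and $0<\tau(0)<\sup\tau<\infty$, no policy guarantees more.

In the policy for part (a), the team names two allocations. The owner demands the second with probability one half, and demands the first just often enough to make up the credit that the team forgoes. The team does best by naming its own favorite first and the owner's favorite second. Bluffing does not pay, since a demand it cannot meet earns nothing.

This policy needs to observe $\sigma^2$. The next one does not.

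**Definition (Noise allowance):** Fix $m\in[0,1]$. The team may submit any distribution for a quota $Q\ge0$ such that

$$E\big[u(Q)\,1\{u(Q)\le t\}\big]\le mt\qquad\text{for all }t>0.\tag{2}$$

The quota is then drawn. If the team runs exactly $Q$ tests, every feature with a positive estimate launches. Otherwise none does.

**Proposition 3 (Quotas guarantee one third):**

(a) For every $\tau$, the noise allowance with $m=1/3$ guarantees one third of first-best value.

(b) If $0<\tau(0)<\sup\tau<\infty$, no quota policy guarantees more.

The allowance caps expected noise credit at $m\bar u$, although the owner does not know $\bar u$. The team can reach this cap in many ways, and the remaining credit $D$ guides its choice among them. Now $D$ is close to $V$ when power is high and close to $V/2$ when power is low, and a quota cannot tell these cases apart. In the worst case, a third of the probability goes to paying noise credit, and the rest goes to allocations worth half of first best.

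When tests are cheap, this second loss disappears. Let $\tau^2(N)=\theta N^\beta$ with $0<\beta<2$. For a shape $\xi$, define $h_\xi$ on $[0,1]$ by

$$h_\xi\big(a^{1+\beta/2}\big)=\frac{a^{1-\beta/2}\xi(a)}{C_\xi},\qquad C_\xi=\max_{a}a^{1-\beta/2}\xi(a).$$

This is the owner's limiting share as a function of $y=u/\bar u$. Let $\mathcal L_m$ be the set of measures $\ell$ on $[0,1]$ with mass at most one such that $\int_{[0,t]}y\,d\ell\le mt$ for all $t$, with equality at $t=1$. Put

$$J(h,m)=\sup_{\ell\in\mathcal L_m}\int h\,d\ell.$$

**Proposition 4 (Noise allowances are optimal as testing costs vanish):** Let $\tau^2(N)=\theta N^\beta$ with $0<\beta<2$, and let $\mathcal C$ be a class of shapes closed under multiplication by positive constants. The supremum of the limiting guarantee over all policies is

$$\sup_{m\in[0,1]}\ \inf_{\xi\in\mathcal C}J(h_\xi,m).$$

The noise allowance with parameter $m$ has limiting guarantee at least $\inf_{\xi\in\mathcal C}J(h_\xi,m)$.

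The search over all policies thus reduces to choosing one number. In this limit, observing ambition and imposing significance thresholds add nothing to the guarantee.

## 4 Application to Shared Traffic

### 4.1 Setting

Dividing fixed traffic evenly among tests gives $\tau^2(N)=\theta N$. We consider an owner who knows that $R_\sigma$ is linear, knows only that it is convex, or knows nothing about it. These cases correspond to linear, concave, and arbitrary shapes. By Proposition 1, deterministic policies have limiting guarantee zero in each.

### 4.2 Results

**Proposition 5 (Exact limiting guarantees):** Let $\tau^2(N)=\theta N^\beta$. The best limiting guarantees are as follows, and a noise allowance attains each.

(a) For $\beta=1$ and linear $R_\sigma$, it is $\sqrt3\,q_0$, where $q_0\in(0,1)$ solves $3/q+3\ln q=4$.

(b) For $\beta=1$ and convex $R_\sigma$, it is $(3-2q_1)/(1-3\ln q_1)$, where $q_1=(3\sqrt3-3)/(3\sqrt3-2)$.

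(c) For $0<\beta<2$ and unrestricted $R_\sigma$, with $\eta=(2-\beta)/(2+\beta)$, it is

$$\rho_\eta=\max_{0<z\le1}\frac{z^\eta+(1-z^\eta)/\eta}{2-\ln z}.$$

This equals $1/2$ whenever $\beta\le2/3$.

For $\beta=1$ the values are:

| Cost of ambition | Best limiting guarantee | Optimal $m$ |
|---|---|---|
| Linear | 0.8440 | 0.317 |
| Convex | 0.7648 | 0.470 |
| Unrestricted | 0.5245 | 0.368 |

In the linear case, the limiting first best uses one third of capacity. The optimal lottery uses 24 percent of capacity with probability 0.32, and spreads the remaining probability log-uniformly up to full capacity. The allowance $m=1/3$ from Proposition 3 does almost as well, with a limiting guarantee of 0.843.

## 5 Limitations

First, our upper bounds assume normal impacts with $\mu=c_X=0$. Only Proposition 2(a) covers other means and complexity costs. The comparison with posterior-mean scoring also presumes correct calibration.

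Second, the guarantees are worst-case. A deterministic rule can do well at particular frontiers, and a particular noise function can allow more than the universal constants. Under shared traffic, for example, we locate the best guarantee over all frontiers and capacities only between $0.5$ and $0.525$. The one-third bound concerns quota policies and does not cover policies that combine quotas with significance thresholds.

Third, the model has one period, a risk-neutral team, a hard resource constraint, and full commitment. Our policies sometimes require tests that both parties know are wasteful. They measure the most that launch criteria can do, and an owner who can adopt calibrated posterior-mean scoring has a simpler and better option.

## References

Armstrong, M., and J. Vickers (2010). A model of delegated project choice. *Econometrica* 78, 213–244.

Bates, S., M. I. Jordan, M. Sklar, and J. A. Soloff (2022). Principal-agent hypothesis testing. arXiv:2205.06812.

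Bechtel, C., and S. Dughmi (2020). Delegated stochastic probing. arXiv:2010.14718.

Bergemann, D., and K. Schlag (2008). Pricing without priors. *Journal of the European Economic Association* 6, 560–569.

Guo, Y., and E. Shmaya (2023). Regret-minimizing project choice. *Econometrica* 91, 1567–1593.

Jia, Z. (2026). Random cap: Optimal informationally robust delegation. arXiv:2608.19846.

Kessler, R. (2026). Rewarding noise: Incentives in decentralized A/B testing. arXiv:2610.19512.

Liu, C., H. Liu, N. Si, and Z. Zheng (2026). False positives and innovation incentives: Contracting for noisy experimentation. arXiv:2611.33916.

Soumalias, E., R. Mudd, and A. Zaidi (2026). Incentive alignment in online experimentation. arXiv:2610.05922.

## Appendix: Proof of Claims

**Lemma 1 (Payoffs):** Equation (1) holds, $U$ and $V$ increase in $\sigma^2$, and for $N>0$,

$$V=U-u^2/U=(1+u/U)D,\qquad\text{so}\qquad V\le\min\{2D,\ D+u\}.$$

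*Proof:* We have $E[\hat\Delta\,1\{\hat\Delta>\kappa\}]=g\nu/\sqrt{2\pi}$ and $E[\Delta\mid\hat\Delta]=(\sigma^2/\nu^2)\hat\Delta$. The rest follows from $\sigma^2=\nu^2-\tau^2$. $\square$

Each response *induces* a measure $\ell(S)=E[g\,1\{(N,\sigma^2)\in S\}]$ on $F\cap\{N>0\}$. It has mass at most one, and $\Pi_P=\int U\,d\ell$ and $\Pi_E=\int V\,d\ell$.

**Lemma 2 (Imitation):** Suppose a response for $F$ induces $\ell$, and $S\subseteq F$ is feasible for another frontier $F'$. Then $\pi(F')\ge\int_SU\,d\ell$. In particular, $F\subseteq F'$ implies $\pi(F)\le\pi(F')$.

*Proof:* The second team picks the same lottery, copies the allocation when it lies in $S$, and otherwise runs no tests. $\square$

**Lemma 3 (Rearrangement):** Let $\ell$ be a finite measure on $[0,T]$ with $\int_{[0,t]}y\,d\ell\le mt$ for all $t\le T$. For nonnegative, nonincreasing $H$ on $(0,T]$,

$$\int_{(0,T]} yH(y)\,d\ell\le m\int_0^TH(t)\,dt.$$

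If the constraint binds at $T$, this also holds for bounded nonincreasing $H$ of any sign.

*Proof:* Each set $\{H>c\}$ is an initial interval, so its measure under $y\,d\ell$ is at most $m$ times its length. Integrate over $c>0$. For the last claim, add a constant to $H$. $\square$

**Lemma 4 (Cheap tests):** Let $\tau^2=\theta N^\beta$ with $0<\beta<2$, fix $\xi$, and write $a=N/\bar N$. As $\bar N\to\infty$, uniformly over feasible allocations,

$$\frac U{\bar u}=a^{1+\beta/2}+o(1),\qquad \frac V{V^*}=\frac{a^{1-\beta/2}\sigma^2}{C_\xi}+o(1),\qquad \frac{2D-V}{V^*}=o(1).$$

*Proof:* The first claim follows from $0\le D\le\bar N\sqrt{\xi(0)}=o(\bar u)$. Next, multiplying $V$ and $2D$ by $\tau(\bar N)/\bar N$ gives $a^{1-\beta/2}\sigma^2$ times $\tau/\nu$ and $2\tau/(\nu+\tau)$, respectively. These two factors lie in $[0,1]$ and tend to one uniformly on $a\ge\delta$, for any $\delta>0$. On $a<\delta$, we have $a^{1-\beta/2}\sigma^2\le\delta^{1-\beta/2}\xi(0)$. Both products therefore converge uniformly to $a^{1-\beta/2}\sigma^2$, which gives the other claims. $\square$

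For a fixed policy in the setting of Lemma 4, define

$$r(\xi)=\limsup_{\bar N\to\infty}\pi(\xi,\bar N)/\bar u\in[0,1].$$

### Proposition 1 (Deterministic rules guarantee nothing)

*Proof:* Write $r(k)$ for $r$ at the shape $k(1-a)$, for which $C_\xi=2k/(3\sqrt3)$. Suppose the limiting guarantee is at least $\rho>0$, and fix $k<k'$ in $[1,K]$.

Choose capacities $\bar N_i\to\infty$ along which $\pi/\bar u\to r(k)$. Choose responses with $\Pi_P\ge\pi-1$ and $\Pi_E\ge(\rho-o(1))V^*$. Each consists of one rule and one allocation, with volume $a_i\bar N_i$ and factor $g_i$. Along a subsequence $(a_i,g_i)\to(a,g)$, and Lemma 4 gives

$$ga^{3/2}=r(k),\qquad \tfrac{3\sqrt3}{2}\,g\sqrt a\,(1-a)\ge\rho.$$

In particular, $a>0$. Put $a_i'=1-(1-a_i)k/k'$, with limit $a'$. The same allocation is feasible for parameter $k'$ and capacity $a_i\bar N_i/a_i'$, where it uses the fraction $a_i'$ of capacity. By Lemma 2 and convexity,

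$$r(k')\ge g(a')^{3/2}\ge ga^{3/2}+\tfrac32g\sqrt a\,(1-a)\Big(1-\frac k{k'}\Big)\ge r(k)+\frac{\rho}{\sqrt3}\Big(1-\frac k{k'}\Big).$$

Summing over the grid $K^{j/n}$, $j=0,\dots,n$, gives $1\ge(\rho/\sqrt3)\,n(1-K^{-1/n})$. Letting $n\to\infty$ yields $\rho\le\sqrt3/\ln K$.

For the matching rule, let $K\ge3$, $x_0=1/\ln K$, and $L=\ln(K/x_0)$. Let $g(\sigma^2)$ be $\ln(\sigma^2/x_0)/L$ truncated to $[0,1]$, and use the threshold $\kappa=\nu\sqrt{2\ln(1/g(\sigma^2))}$.

By Lemma 4, $\Pi_P/\bar u$ converges uniformly to $g(\sigma^2)a^{3/2}$. This limit is maximized on the frontier, where $(a,\sigma^2)=(1-s,ks)$. It is strictly log-concave in $s$ where positive, so it has a unique maximizer, given by

$$s\ln(ks/x_0)=\tfrac23(1-s).$$

Nearly optimal responses converge to this point. The share therefore tends to

$$\tfrac{3\sqrt3}2\,g(ks)\,s\sqrt{1-s}=\sqrt3\,(1-s)^{3/2}/L.$$

Since $s\ln(s\ln K)\le2/3$, we have $s\to0$ uniformly in $k$ as $K\to\infty$. Finally, $L=\ln K+\ln\ln K$. $\square$

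### Proposition 2 (Lotteries guarantee one half)

*Proof of (a):* At each allocation, consider the efficient threshold, which launches exactly when $E[\Delta\mid\hat\Delta]>c_X$. Let $\hat U$ and $\hat V$ be the resulting payoffs of the team and the owner. First-best value is $V^*=\sup_F\hat V>0$. Put $\bar U=\sup_F\hat U<\infty$.

We have $0\le\hat V\le\hat U$. The second inequality holds because $c_X\ge0$ and

$$E[\hat\Delta-\Delta\mid\hat\Delta]=(\tau^2/\nu^2)(\hat\Delta-\mu),$$

which has nonnegative expectation on any event $\{\hat\Delta>\kappa\}$.

To *demand* an allocation is to use the efficient threshold there and $\kappa=\infty$ elsewhere. The menu has one lottery for each pair $(A,B)$ with $\hat U(A)\ge\hat U(B)$ and $\hat U(A)>0$. It demands $B$ with probability $1/2$, demands $A$ with probability

$$\frac{\hat U(A)-\hat U(B)+\hat V(B)}{2\hat U(A)}\in[0,1/2],$$

and otherwise launches nothing. Naming a feasible pair and complying earns $(\hat U(A)+\hat V(B))/2$. Hence $\pi\ge(\bar U+V^*)/2$.

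We claim that every response has $\Pi_P\le\bar U/2+\Pi_E$. Let $p_A$ and $p_B\le1/2$ be the probabilities that $A$ and $B$ are demanded and delivered. If $p_A=0$, then $\Pi_P\le\bar U/2$ and $\Pi_E\ge0$. If $p_A>0$, then $A$ is feasible, and

$$\Pi_P\le\tfrac12\hat U(A)-\big(\tfrac12-p_B\big)\big(\hat U(B)-\hat V(B)\big)+p_B\hat V(B)\le\tfrac12\bar U+\Pi_E.$$

Thus $\Pi_P\ge\pi-\varepsilon$ implies $\Pi_E\ge V^*/2-\varepsilon$.

*Proof of (b):* Choose units so that $\sup\tau=1$, and suppose a policy has share at least $\rho$ at every frontier. Fix an integer $n\ge4$ and put $\omega=1-n^{-1/2}$. All $o(\cdot)$ terms below refer to a parameter $Z\to\infty$ and are uniform in $N$.

*Step 1: The frontiers.* Let $\bar N=Z^{2n+4}$. For $i=1,\dots,n+1$, define

$$f_i(N)=\Big(1-\frac N{\bar N}\Big)\frac N{Z^{2i}}\,e^{1-N/Z^{2i}},\qquad S_i=f_1+\dots+f_i,\qquad v_i=Z^{2i+1}.$$

Each $f_i$ is at most one, equals $1-o(1)$ at $Z^{2i}$, and is $o(1)$ outside $(Z^{2i-1/2},Z^{2i+1/2})$. These intervals are disjoint and lie between $Z$ and $\bar N/Z$. In particular, $S_i\le1+o(1)$. For $j=1,\dots,n$, set

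$$d_j=v_j(S_j+\omega f_{j+1}),\qquad x_j(N)=\big(1+d_j(N)/N\big)^2-1.$$

Extended continuously to $N=0$, the function $x_j$ is strictly decreasing and vanishes at $\bar N$. Call its feasible set $F_j$. Along this frontier,

$$\frac D{d_j}=\frac{\sqrt{1+x_j}+1}{\sqrt{\tau^2+x_j}+\tau}\in[1,1/\tau].$$

For $N\le Z$ we have $d_j=o(v_j)$ and $\tau\ge\tau(0)$. For $N>Z$ we have $\tau=1-o(1)$. Therefore, along the frontier,

$$D=d_j+o(v_j).\tag{3}$$

Use $V\le D+u$ for $N\le Z^{2j+1/2}$, and $V\le2D$ for larger $N$. This gives

$$V\le v_j\big(S_j+2f_{j+1}+o(1)\big)\quad\text{on }F_j.\tag{4}$$

At the frontier point $N=Z^{2j+2}$, we have $D=(\omega+o(1))v_j$ and $D/u\to0$. By Lemma 1,

$$V^*\ge(2\omega-o(1))v_j.\tag{5}$$

*Step 2: The team can secure large credit.* Let $N'=(1-1/Z)\bar N$ and $\delta=\min\{1/Z,x_j(N')\}$. Consider the frontier $\delta(1-(N/N')^Z)$ with capacity $N'$. Its feasible set lies inside $F_j$. Evaluating at $N=(1-Z^{-1/2})N'$ shows that its first-best value is at least $(1-o(1))\delta\bar N$.

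On this set, $V\le\delta U/\tau^2\le(1+o(1))\delta U$ for $N>Z$, and $V\le\delta Z/\tau(0)=o(\delta\bar N)$ for $N\le Z$. A share of $\rho$ therefore requires $\pi\ge(\rho-o(1))\bar N$. By Lemma 2, $\pi(F_j)\ge(\rho-o(1))\bar N$ as well.

*Step 3: Paying that credit is wasteful.* Choose a response for $F_j$ with $\Pi_P\ge\pi-1$ and $\Pi_E\ge\rho V^*-1$, and let it induce $\ell$. By (3), $U\le N+o(\bar N)$ on $F_j$. Step 2 then forces

$$\ell\{N>\bar N/Z\}\ge\rho-o(1).\tag{6}$$

On this region every $f_i$ is $o(1)$, so $V=o(V^*)$ by (4) and (5). Hence $\Pi_E\le(1-\rho+o(1))V^*$. It follows that $\rho\le1-\rho$. $\square$

### Proposition 3 (Quotas guarantee one third)

*Proof of (a):* Call a finite measure on $F\cap\{N>0\}$ *admissible* if $\int_{\{u\le t\}}u\,d\ell\le mt$ for all $t>0$. By (2), every response induces an admissible measure. Conversely, given an admissible measure of mass at most one, the team does at least as well by submitting its $N$-marginal, putting any remaining probability on $Q=0$, and choosing $\sigma^2=x(N)$.

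The supremum of $\int U\,d\ell$ over admissible measures of mass at most $M$ is finite, concave, and nondecreasing in $M$. It equals $\pi$ at $M=1$. Let $\lambda\ge0$ be a supergradient there. Then

$$\pi\ge\lambda+\int(U-\lambda)\,d\ell'\qquad\text{for every admissible }\ell'.\tag{7}$$

For $0<t\le\bar u$, define the nonincreasing function

$$H(t)=\max\Big\{0,\ \max_{F\cap\{u\ge t\}}\frac{U-\lambda}{u}\Big\}.$$

Take a grid $0=t_0<\dots<t_n=\bar u$. For each $i\ge1$ with $H(t_i)>0$, place mass $m(t_i-t_{i-1})/u$ at a maximizer for $t_i$. That maximizer has $u\ge t_i$, so the resulting measure is admissible. Applying (7) and refining the grid gives

$$\pi\ge\lambda+m\int_0^{\bar u}H.\tag{8}$$

For real $z$, let

$$\psi(z)=z-\frac1{\max\{1,z\}},\qquad \chi(z)=2z-\psi(z).$$

Both functions are nondecreasing, $\psi$ is 2-Lipschitz, and $\chi$ is 1-Lipschitz and positive on $[0,\infty)$. Lemma 1 gives $V=u\,\psi(U/u)$. Since $U\le\lambda+uH(u)$,

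$$2U-V=u\,\chi(U/u)\le\lambda+u\,\chi(H(u)).$$

Integrate this against the measure induced by a response with $\Pi_P\ge\pi-\varepsilon$. Lemma 3 gives $2\Pi_P-\Pi_E\le\lambda+m\int\chi(H)$. Together with (8),

$$\Pi_E\ge\lambda+m\int_0^{\bar u}\psi(H(t))\,dt-2\varepsilon.$$

Let $U^*$ and $u^*$ be the values of $U$ and $u$ at a first-best allocation. For $t\le u^*$, we have $H(t)\ge(U^*-\lambda)/u^*$, so $\psi(H(t))\ge(V^*-2\lambda)/u^*$. For $t>u^*$, the allocation $(\bar N,0)$ gives $H(t)\ge1-\lambda/\bar u$, so $\psi(H(t))\ge-\lambda/\bar u$. Thus

$$\Pi_E\ge\lambda+m(V^*-3\lambda)-2\varepsilon.$$

At $m=1/3$, the right side is $V^*/3-2\varepsilon$.

*Proof of (b):* Keep the frontiers and notation from the proof of Proposition 2(b). Under a quota policy, $g$ does not depend on $\sigma^2$. The set $\mathcal M$ of $N$-marginals that responses can induce is therefore the same for all frontiers with capacity $\bar N$. For bounded $d\ge0$, define

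$$P(d)=\sup_{\ell\in\mathcal M}\int(u+d)\,d\ell.$$

This functional is convex, monotone, and 1-Lipschitz in the supremum norm. The numbers

$$c_j=\frac{P(v_jS_j)-P(0)}{v_j},\qquad j=1,\dots,n+1,$$

lie in $[0,1+o(1)]$. So some $j\le n$ has $c_{j+1}-c_j\le1/n+o(1)$.

Take the response for this $F_j$ from Step 3. By (3) and its near-optimality,

$$\int(u+d_j)\,d\ell\ge P(d_j)-o(v_j)\ge P(0)+v_jc_j-o(v_j).$$

By convexity and $v_j\le v_{j+1}$,

$$\int(u+v_jS_{j+1})\,d\ell\le P(v_jS_{j+1})\le P(0)+v_jc_{j+1}.$$

The two integrands differ by $v_j(1-\omega)f_{j+1}$. Subtracting gives $\int f_{j+1}\,d\ell\le n^{-1/2}+o(1)$. By (6), we also have $\int S_j\,d\ell\le1-\rho+o(1)$.

Substitute both bounds into (4), compare with (5), and let $Z\to\infty$:

$$2\omega\rho\le1-\rho+2n^{-1/2}.$$

Letting $n\to\infty$ gives $\rho\le1/3$. $\square$

### Proposition 4 (Noise allowances are optimal as testing costs vanish)

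*Proof:* We first analyze the allowance. Fix $\xi$ and $\ell^*\in\mathcal L_m$, and place $\ell^*$ on the frontier through $y=u/\bar u$. The team can submit this lottery and earn $m\bar u+\int D\,d\ell^*$. By (2), a response inducing $\ell$ earns at most $m\bar u+\int D\,d\ell$. So if $\Pi_P\ge\pi-\varepsilon$, then

$$\int D\,d\ell\ge\int D\,d\ell^*-\varepsilon.$$

Lemma 4 now shows that the share is at least $\int h_\xi\,d\ell^*-o(1)$. Take the supremum over $\ell^*$.

For the upper bound, take any policy with limiting guarantee at least $\rho$. Define $m$ as the supremum of $r$ over *all* shapes. We show that $J(h_\xi,m)\ge\rho$ for each $\xi\in\mathcal C$.

*Step 1: $r(k\xi)\to m$ as $k\to\infty$.* Fix another shape $\xi'$ and $a_0\in(0,1)$. If $k\xi(a_0)\ge\xi'(0)$, then the feasible set of $(\xi',a_0\bar N)$ lies inside that of $(k\xi,\bar N)$. Lemma 2 gives $r(k\xi)\ge a_0^{1+\beta/2}r(\xi')$. Choose $r(\xi')$ close to $m$ and $a_0$ close to one.

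*Step 2: A limiting measure.* Fix $k$. Choose $\bar N_i\to\infty$ with $\pi(k\xi,\bar N_i)/\bar u_i\to r(k\xi)$. Choose responses with $\Pi_P\ge\pi-1$ and $\Pi_E\ge(\rho-o(1))V^*$. Let $\ell_i$ be the image of the induced measure under $y=u/\bar u_i$, and let $\ell^k$ be a weak subsequential limit on $[0,1]$. Since $h_{k\xi}=h_\xi$ is continuous, Lemma 4 gives

$$\int y\,d\ell^k=r(k\xi),\qquad \int h_\xi\,d\ell^k\ge\rho.$$

*Step 3: The measure obeys the allowance.* Fix $0<t<t'\le1$, and define $\bar N_i'$ by $u(\bar N_i')=t'\bar u_i$. For some large $k'$ independent of $i$, every allocation feasible for $(k\xi,\bar N_i)$ with $y\le t$ is feasible for $(k'\xi,\bar N_i')$. By Lemma 2 and $U\ge u$,

$$\bar u_i\int_{[0,t]}y\,d\ell_i\le\pi(k'\xi,\bar N_i')\le(m+o(1))\,t'\,\bar u_i.$$

Pass to the weak limit on the relatively open set $[0,t)$ and let $t'\downarrow t$. This gives $\int_{[0,t)}y\,d\ell^k\le mt$ for all $t<1$. Taking limits from the right gives the same bound on $[0,t]$. At $t=1$ the bound holds because $r(k\xi)\le m$.

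Finally, let $\ell$ be a weak subsequential limit of $\ell^k$ as $k\to\infty$. The allowance inequalities pass to the limit in the same way, and Step 1 gives $\int y\,d\ell=m$. Thus $\ell\in\mathcal L_m$ and $\int h_\xi\,d\ell\ge\rho$. $\square$

### Proposition 5 (Exact limiting guarantees)

*Proof:* We apply Proposition 4. The value $m=0$ gives $J(h_\xi,0)=0$ and can be ignored.

*(a)* Each $m\in(0,1]$ equals $m_q=1/(1-3\ln q)$ for a unique $q\in(0,1]$. Let $\ell_q$ have an atom $m_q$ at $y=q^3$ and density $m_q/y$ on $(q^3,1]$. It has mass one and belongs to $\mathcal L_{m_q}$.

Put $\lambda=2q/3$. The function $(y^{1/3}-\lambda)/y$ rises up to $y=q^3$ and falls afterward. Let $H(y)$ be its value at $\max\{y,q^3\}$. Then $H$ is nonincreasing and $y^{1/3}\le\lambda+yH(y)$. By Lemma 3, every $\ell\in\mathcal L_{m_q}$ satisfies

$$\int y^{1/3}d\ell\le\lambda+m_q\int_0^1H,$$

with equality at $\ell_q$. Hence

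$$J(y^{1/3},m_q)=m_q(3-2q)=:J_2(q).$$

A linear shape has $h_\xi=\frac{3\sqrt3}2(y^{1/3}-y)$, and $\int y\,d\ell=m_q$ throughout $\mathcal L_{m_q}$. Therefore

$$J(h_\xi,m_q)=3\sqrt3\,m_q(1-q)=:J_1(q).$$

The derivative of $J_1$ has the sign of $3/q+3\ln q-4$, which decreases on $(0,1]$. So $J_1$ peaks at $q_0\approx0.4873$, with value $\sqrt3\,q_0$.

*(b)* The concave shapes $1-a^n$ satisfy $h_\xi\le y^{1/3}/C_\xi$, and $C_\xi\to1$ as $n\to\infty$. Linear shapes are also concave. The best guarantee is therefore at most $\max_q\min\{J_1(q),J_2(q)\}$.

The derivative of $J_2$ has the sign of $9/q+6\ln q-8$, which is at least one on $(0,1]$. The two curves cross at $q_1\approx0.6871>q_0$. So this upper bound equals $J_2(q_1)$.

For the lower bound, take a concave $\xi$, and let $a=s^2$ maximize $\sqrt a\,\xi(a)$. With $p=\sqrt a=y^{1/3}$, monotonicity and concavity give

$$h_\xi\ge\frac ps\min\Big\{1,\frac{1-p^2}{1-s^2}\Big\}.$$

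Take $q=q_1$. Under $\ell_q$, the variable $p$ has an atom $m_q$ at $q$ and density $3m_q/p$ on $(q,1]$. If $s\le q$, then $s(1-s^2)\le2/(3\sqrt3)$ gives $\int h_\xi\,d\ell_q\ge J_1(q)$. If $s>q$, then

$$\int h_\xi\,d\ell_q\ge\frac{m_q}s\Big[3s-2q+\frac{(1-s)(2+s)}{1+s}\Big]=J_2(q)+\frac{m_q(1-s)}s\Big[\frac{2+s}{1+s}-2q\Big].$$

The last bracket is positive because $q_1<3/4$. In both cases the integral is at least $J_1(q_1)=J_2(q_1)$.

*(c)* Write $\rho=\rho_\eta$. Since $1-z^\eta\le-\eta\ln z$, the numerator defining $\rho$ is at most $1-(1-\eta)\ln z$. Hence $\rho\le1$. If $\eta\ge1/2$, that is, $\beta\le2/3$, the ratio is at most $1/2$, with equality at $z=1$.

For the lower bound, let $z$ attain $\rho$ and put $m=1/(2-\ln z)$. If $h_\xi$ peaks at $b$, then $h_\xi(y)\ge(y/b)^\eta$ for $y\le b$, because $\xi$ decreases. Take an atom $m$ at $bz$, density $m/y$ on $(bz,b]$, and an atom $m(1-b)$ at one. This measure has mass $m(2-\ln z-b)\le1$ and belongs to $\mathcal L_m$. The integral of $h_\xi$ against it is at least $m[z^\eta+(1-z^\eta)/\eta]=\rho$.

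For the upper bound, fix $b\in(0,1)$ and let $\hat h(y)=(y/b)^\eta\,1\{y\le b\}$. Now let $z$ maximize the unimodal function $G(s)=(s^\eta-\rho)/s$ on $(0,1]$. Define

$$H(y)=\begin{cases}G(\max\{y/b,z\})/b,&y\le b,\\ -\rho,&y>b.\end{cases}$$

Then $H$ is bounded and nonincreasing, $\hat h(y)\le\rho+yH(y)$, and

$$\int_0^1H=z^\eta+\frac{1-z^\eta}\eta-\rho(2-\ln z)+\rho b\le\rho b.$$

Lemma 3 gives $\int\hat h\,d\ell\le\rho(1+b)$ for every $m\in[0,1]$ and every $\ell\in\mathcal L_m$.

It remains to approximate $\hat h$ by a valid shape. Let $\xi$, viewed as a function of $y$, interpolate linearly between the points

$$(0,\,1+b),\qquad(b(1-b),\,1),\qquad(b,\,b^{1+\eta}),\qquad(1,\,0).$$

It is continuous and strictly decreasing, and $C_\xi\ge b^\eta(1-b)^\eta$. Therefore

$$h_\xi\le\frac{(1+b)\hat h+b}{(1-b)^\eta},\qquad\text{so}\qquad J(h_\xi,m)\le\frac{\rho(1+b)^2+b}{(1-b)^\eta}$$

for every $m$. Letting $b\to0$ completes the proof. $\square$
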